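# Euler Square sensing matrices: Choice of slopes and the sharp exponent of basis pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—An Euler Square of index $n,k$ gives a binary sensing matrix of size $nk\times n^2$ and coherence $1/k$, for which basis pursuit recovers all vectors of sparsity below $k$. The squares in use come from MacNeish's construction, where $k$ slopes are selected out of many, and coherence does not depend on the selection. We determine how much the selection can gain. When the prime power factors of $n$ are large in terms of $k$, we give explicit slopes for which basis pursuit robustly recovers every vector of sparsity $2^{k/2-O(\sqrt k\log k)}$. In a large field, almost all slopes do so. Conversely, for every $n$ and all slopes, basis pursuit fails at sparsity $2^{k/2+O(\sqrt k\log^2k)}$, and so does every stable decoder. The proof rests on two entropy inequalities for projections along generic slopes.**

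***Index Terms*—Compressed Sensing, Euler Squares, binary sensing matrices, basis pursuit, null space property, entropy.**

## I. Introduction

In Compressed Sensing (CS), a sparse vector is computed from a few linear measurements, most often by $l_1$ minimization (basis pursuit). Deterministic binary matrices, such as those of R. DeVore [3], are attractive because measuring with them takes only additions. The number of additions per coordinate is the number of ones in a column.

R. R. Naidu, P. Jampana and C. S. Sastry [1] obtained such matrices, with $k$ ones per column, from the Euler Squares of H. F. MacNeish [2]. To reach a prescribed row size, they take a square with many coordinates and discard all but $k$. For the row size $p^i$, for instance, they keep $k=p$ coordinates out of $p^{i-1}-1$. Every selection gives the same size, density, coherence and singular values.

The present work asks which coordinates should be kept, and how large a sparsity basis pursuit can then handle. The answer is as follows:

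- A poor selection recovers sparsity $k-1$ and no more.
- For large $n$, a generic selection recovers sparsity $2^{k/2-o(k)}$, also in the presence of noise.
- No selection goes beyond $2^{k/2+o(k)}$, however large $n$ is.

Section II recalls the recovery conditions and the earlier guarantees. Section III describes the matrices and constructs generic slopes. The entropy inequalities are proved in Section IV and the main result in Section V. Section VI compares the result with existing ones, and Section VII concludes. Throughout, $\log$ is to base 2.

## II. Sparse recovery by basis pursuit

### A. On the recovery order of a matrix

Given $y=\Phi u$, basis pursuit solves
$$P_1:\quad \min_v\|v\|_1\quad\text{subject to}\quad \Phi v=y .$$
The *recovery order* $s(\Phi)$ is the largest $s$ such that every $s$-sparse real vector $u$ is the unique solution of $P_1$.

We use the robust null space property [4, Ch. 4]. Write $v_S$ for the restriction of $v$ to $S$, and suppose that for some $\rho<1/2$,
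$$\|v_S\|_1\le\rho\|v\|_1+\tau\|\Phi v\|_1\qquad\text{for all } v\text{ and all } |S|\le s. \tag{1}$$
Let $\|\Phi u-y\|_1\le\omega$, and let $\hat u$ have least $l_1$ norm subject to $\|\Phi\hat u-y\|_1\le\omega$. Then $v=\hat u-u$ satisfies $\|v\|_1\le 2\|v_S\|_1+2\|u_{S^c}\|_1$ and $\|\Phi v\|_1\le2\omega$. Hence
$$\|\hat u-u\|_1\le\frac{2\sigma_s(u)+4\tau\omega}{1-2\rho}, \tag{2}$$
where $\sigma_s(u)$ is the $l_1$ distance from $u$ to the $s$-sparse vectors. In particular, $s(\Phi)\ge s$.

### B. Existing recovery guarantees

The coherence bound in [1] gives recovery of sparsity below $(k+1)/2$. M. Lotfi and M. Vidyasagar [5], building on X.-J. Liu and S.-T. Xia [6], have raised this to $k-1$. P. Sasmal et al. [7] have generalized the construction and studied block sparse vectors. R. Berinde et al. [8] have shown that good vertex expansion implies $l_1$ recovery. The work of B. Lund and A. Potukuchi [9] gives such expansion for $k$ random slopes in a field of order $n$, for sets of size up to a constant times $\min\{n,k^2/\log^2n\}$.

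The closest earlier work is in discrete tomography. J. Matoušek, A. Přívětivý and P. Škovroň [10] have proved that line sums in $k$ generic directions of the real plane determine every set of $2^{\Omega(k/\log k)}$ points. The use of generic directions, and the reduction to a linear system in Lemma 2, follow their approach. For arbitrary lattice directions, A. Alpers [11] has recently proved a quadratic bound. These two results concern uniqueness and do not give recovery by $P_1$.

## III. Euler Squares with generic slopes

### A. Euler Squares

An Euler Square of index $n,k$ is an $n\times n$ array of $k$-ads whose $k$ coordinates form mutually orthogonal Latin squares.

Let $\Gamma$ be an abelian group of order $n\geq2$. Let $a_1,\dots,a_k$ be automorphisms of $\Gamma$ whose pairwise differences are also automorphisms. Placing in the cell $z=(x,y)\in\Gamma^2$ the $k$-ad with entries
$$\pi_i(z)=y-a_ix,\qquad i=1,\dots,k,$$
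gives an Euler Square, which we call *additive*. In a *MacNeish square*, $\Gamma=\mathbb F_{q_1}\times\dots\times\mathbb F_{q_l}$, where the $q_j$ are the maximal prime powers dividing $n$, and each $a_i$ is multiplication by a ring element, called a *slope*.

A *line* is a set $\{z:\pi_i(z)=c\}$. Each line has $n$ cells, and two lines with different $i$ share exactly one cell. The sensing matrix $\Phi$ of [1] is the incidence matrix of lines and cells. Thus $(\Phi v)_\ell=\sum_{z\in\ell}v(z)$, and the rows form $k$ blocks, one for each $i$.

**Remark 1:** Take the index $p^{i-1},p$ with $i\ge3$, and the slopes $\theta+\mathbb F_p$ with $\theta\notin\mathbb F_p$. The sets $\{0\}\times\mathbb F_p$ and $\{1\}\times(\theta+\mathbb F_p)$ have $k=p$ cells each and the same line sums. So the guarantee $k-1$ of [5] is exact for this selection.

### B. Construction of generic slopes

Let $t_1,\dots,t_k$ be indeterminates, with $k\ge2$. For $N\ge2$, let $R_N$ be the coefficient matrix of the system
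$$y_u-y_v-t_i(x_u-x_v)=0,\qquad 1\le u<v\le N,\quad 1\le i\le k,$$
in the $2N$ unknowns $x_u,y_u$. Nonzero elements $a_1,\dots,a_k\in\mathbb F_q$ are called *$N$-generic* if every minor of $R_N$ that is nonzero in $\mathbb F_q[t_1,\dots,t_k]$ is also nonzero at $t=a$. They are then distinct, since $\pm(t_i-t_j)$ is a minor. A MacNeish square is $N$-generic if its slopes are so in every factor $\mathbb F_{q_j}$.

**Lemma 1.** *(a) Among the $k$-tuples of distinct nonzero elements of $\mathbb F_q$, the proportion that is not $N$-generic is at most $2N(kN^2)^{2N}/(q-1)$.*

*(b) Let $d=2N+1$ and let $p$ be the characteristic. The slopes $a_i=\theta^{d^{i-1}}$ are $N$-generic if $\theta$ has degree at least $d^k$ over $\mathbb F_p$, or if $\theta=2^{4N+1}$ and $p>\theta^{d^k}$. One of these choices is available whenever $\log q>(4N+1)d^{2k}$.*

*Proof.* There are at most $\binom{k\binom N2+2N}{2N}\le(kN^2)^{2N}$ minors, each of degree at most $2N$. The Schwartz–Zippel lemma gives (a) for independent nonzero slopes. Discarding the tuples with a repetition removes only non-generic ones.

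For (b), the Kronecker substitution $t_i=t^{d^{i-1}}$ turns a nonzero minor into a polynomial of degree below $d^k$ with the same coefficients. This settles the first choice of $\theta$. Over the integers, the absolute values of these coefficients sum to at most $4^{2N}$, because each row of $R_N$ has four nonzero entries. The value at $\theta=2^{4N+1}$ is therefore a nonzero integer of absolute value below $\theta^{d^k}$, which settles the second choice. Finally, if $q=p^e$ is as large as stated, then $e\ge d^k$ or $\log p>(4N+1)d^k$. ∎

**Lemma 2.** *Let the slopes be $N$-generic in $\mathbb F_q$, and let $T\subseteq\mathbb F_q^2$ have at most $N$ cells. There is an injective map $z\mapsto(\tilde x,\tilde y)$ from $T$ to $\mathbb F_q[t_1,\dots,t_k]^2$ such that, for each $i$, the functions $\pi_i(z)$ and $\tilde y-t_i\tilde x$ induce the same partition of $T$.*

*Proof.* Number the cells of $T$ and keep the equations $(u,v,i)$ for which $\pi_i(z_u)=\pi_i(z_v)$. Let $f$ be a nonzero minor of maximal size of this subsystem, with $f=1$ if the subsystem is empty. By genericity, $f(a)\ne0$.

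Give each unknown outside the minor its value in $T$ multiplied by $f(t)/f(a)$, and solve the rows of the minor by Cramer's rule. The solution is polynomial. It satisfies all the kept equations, because the rows of the minor span them. At $t=a$ it reduces to $T$, because $f(a)\ne0$. Thus all coincidences are preserved, and setting $t=a$ shows that no new ones are created. ∎

## IV. Entropy inequalities for generic slopes

All random variables below take finitely many values. As usual, $H$ is entropy and $I$ is mutual information. Let $h$ equal the binary entropy function on $[0,\frac12]$ and $1$ beyond $\frac12$, so that $h$ is concave and nondecreasing. For $U$ with law $P_U$, put
$$\delta(U)=\min\{\tfrac12,\,1-\max_uP_U(u)\},\qquad g(U)=h(\delta(U)),$$
$$\imath(U)=-\log P_U(U),\qquad J(U)=\mathbb E[\imath(U)\log\imath(U)],$$
with $0\log0=0$. Put also $\nu(A,B)=\min\{\delta(A),\delta(B)\}$. For any function $F$ of a law, $F(U|V)$ is the mean of $F$ over the conditional laws of $U$ given $V$. The symbol $\imath(U|V)$ denotes the random variable $-\log P_{U|V}(U|V)$.

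Both $F=H$ and $F=\delta$ satisfy
$$F(U|V)\le F(U),\qquad F(U,V)\le F(U)+F(V|U), \tag{3}$$
and hence the conditional versions as well. For $\delta$, the first inequality is concavity. The second is clear if $\delta(U)=\frac12$. Otherwise, let $u$ be the most likely value of $U$. The right side is at least $1-P_U(u)+P_U(u)\delta(V|U=u)$, which is either at least $\frac12$ or equal to $1-\max_vP_{U,V}(u,v)$.

For $0\le x\le y$ with $y>0$, we have $(x+y)\log(x+y)-x\log x-y\log y=(x+y)h(\frac{x}{x+y})\ge2x$. Therefore
$$J(U,V)-J(U)-J(V|U)\ge2\,\mathbb E\min\{\imath(U),\imath(V|U)\}. \tag{4}$$

### A. Two local estimates

**Lemma 3.** *If $V$ determines $A$, $B$ and $C$, then*
$$2\nu(A,B|C)\le I(A;B|C)+g(C,A)+g(V|C,A)-g(V).$$

*Proof.* **Step 1:** If $W'$ determines $W$ and $W$ determines $U$, then
$$g(W')-g(W)\le g(W'|U)-g(W|U). \tag{5}$$
Every value of $U$ contributes a nonnegative amount to the right side. The left side vanishes unless $W$ has an atom of probability $\beta>\frac12$. In that case, let $\gamma\ge\beta$ be the probability of the atom of $U$ containing it, and let $\alpha$ be the largest probability of an atom of $W'$ inside it.

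Put $\phi(x)=h(1-x)$. This function is concave and equals $1$ on $[0,\frac12]$. The left side of (5) is
$$\phi(\alpha)-\phi(\beta)=\int_\alpha^\beta-\phi'(x)\,dx\le\int_\alpha^\beta-\phi'(x/\gamma)\,dx=\gamma\big(\phi(\alpha/\gamma)-\phi(\beta/\gamma)\big).$$
The last expression is the contribution of that atom of $U$ to the right side.

**Step 2:** We have
$$H(U)-g(U)=\min\Big\{\sum_uP_U(u)\log\frac1{c_u}:\ 0\le c_u\le1,\ \sum_uc_u\le2\Big\}.$$
(The right side is an entropy with respect to a convex corner, in the sense of [12].) If no value has probability above $\frac12$, Gibbs' inequality places the minimum at $c=2P_U$, where it is $H(U)-1$.

Otherwise, let $P_U(u^*)=1-\eta$ with $0<\eta<\frac12$, the case $\eta=0$ being trivial. For $c_{u^*}=c$, Gibbs' inequality bounds the sum below by
$$(1-\eta)\log\frac1c+\eta\log\frac1{2-c}+H(U)-h(\eta).$$
This bound decreases on $0<c\le1$, and it is attained at $c=1$ with $c_u=P_U(u)/\eta$ for $u\ne u^*$. The formula follows.

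Consequently $H-g$ is a nonnegative concave function of the law, and so
$$g(B)\le I(A;B)+g(B|A). \tag{6}$$

**Step 3:** We have
$$g(A)+g(B)-g(A,B)\ge2\nu(A,B). \tag{7}$$
Let $x\le y$ be the numbers $\delta(A),\delta(B)$. By (3) and concavity, the left side is at least $h(x)+h(y)-h(x+y)\ge2h(x)-h(2x)$. For $x\le\frac14$, subadditivity of entropy for the indicators of two disjoint events of probability $x$ gives $h(2x)+2x\le2h(x)$. On $[\frac14,\frac12]$, the function $2h(x)-1-2x$ is concave and is nonnegative at both ends. This proves (7).

**Step 4:** Two applications of (5) give
$$g(V|C,A)-g(V)\ge g(B|C,A)-g(C,A,B),$$
$$g(C,A)-g(C,A,B)\ge g(A|C)-g(A,B|C).$$
The right side of the lemma is thus at least $I(A;B|C)+g(B|C,A)+g(A|C)-g(A,B|C)$. Now apply (6) and (7) conditionally on $C$. ∎

**Lemma 4.** *Let $A,B$ take values in an abelian group, let $0<\epsilon<1$, and put $\kappa=3+\log(1/\epsilon)$. Then*
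$$H(A|B-A)\le\mathbb E\min\{\imath(A),\imath(B|A)\}+I(A;B)+2\kappa\,\nu(A,B)+\epsilon\big(H(A)+H(B)\big).$$

*Proof.* Let $\eta$ be the smaller of $1-\max P_A$ and $1-\max P_B$, so that $\eta\le2\nu(A,B)$. We first show that
$$H(A|B-A)\le\mathbb E\min\{\imath(A),\imath(B)\}+\eta\log\tfrac1\epsilon+\epsilon\big(H(A)+H(B)\big), \tag{8}$$
$$\sum_{a,b}\big(P_A(a)P_B(b)-P_{A,B}(a,b)\big)^+\le2\eta. \tag{9}$$
Both statements are symmetric in $A$ and $B$, so we may assume that $P_B(b^*)=1-\eta$ for some $b^*$.

For each $w$, the function $a\mapsto\epsilon P_A(a)+(1-\epsilon)P_B(a+w)$ is a probability distribution. By Gibbs' inequality,
$$H(A|B-A)\le\mathbb E\big[-\log\big(\epsilon2^{-\imath(A)}+(1-\epsilon)2^{-\imath(B)}\big)\big].$$
The integrand is at most $\imath(B)+\epsilon\,\imath(A)$, by the weighted AM–GM inequality. It is also at most $\imath(A)+\log\frac1\epsilon$. Use the second bound when $\imath(B)>\imath(A)$, and the first otherwise. The former event forces $B\ne b^*$, so its probability is at most $\eta$. This gives (8).

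In (9), the terms with $b\ne b^*$ sum to at most $\eta$. The others sum to at most $\sum_a(P_A(a)-P_{A,B}(a,b^*))=\eta$.

Now let $\lambda=\imath(B)-\imath(B|A)$, whose mean is $I(A;B)$. From $\ln x\le x-1$ and (9), we get $\mathbb E\lambda^-\le2\eta\log e\le3\eta$. Replacing $\imath(B)$ by $\imath(B|A)$ in (8) therefore costs at most $\mathbb E\lambda^+\le I(A;B)+3\eta$. ∎

### B. Induction on the number of slopes

Fix $\epsilon$ and $\kappa$ as in Lemma 4. For a pair $Z=(X,Y)$, define $\mathcal I(Z)=I(X;Y)$ and
$$\Psi=\mathcal I+H-g,\qquad\Theta=H+\tfrac12J+\mathcal I+\kappa\Psi .$$

**Theorem 5.** *Let $\mathbb F$ be a field, let $Z=(X,Y)$ take values in $\mathbb F[t_1,\dots,t_k]^2$, and put $\Pi_i=Y-t_iX$. Then*
$$2\sum_{i=1}^k\delta(Z|\Pi_i)\le\Psi(Z),\qquad\sum_{i=1}^kH(Z|\Pi_i)\le\Theta(Z)+2k\epsilon H(Z).$$

*Proof.* For $k=0$ we need $\Psi\ge0$ and $\Theta\ge0$. The first holds because $g\le H$. For the second, $\imath\log\imath$ is negative only at a value of probability $1-\eta>\frac12$, and there $\eta\le\imath\le2\eta$. Hence $J(Z)\ge-2\eta\log\frac1\eta\ge-2H(Z)$.

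Let $k\ge1$. Expand $Z=\sum_{j\ge0}Z_jt_k^j$, where the coefficients $Z_j=(X_j,Y_j)$ do not involve $t_k$. For $F$ among $H,g,J,\mathcal I,\Psi,\Theta$, put
$$\Delta_jF=F(Z|Z_{<j})-F(Z_j|Z_{<j})-F(Z|Z_{\le j}),\qquad\Delta F=\sum_j\Delta_jF .$$
Each such $F$ vanishes on constants, so the sum telescopes to $\Delta F=F(Z)-\sum_jF(Z_j|Z_{<j})$. Note that $\Delta_jH=0$.

**The slopes $i<k$.** Here $Y_j-t_iX_j$ is a coefficient of $\Pi_i$. For $F=\delta$ and $F=H$, (3) gives
$$F(Z|\Pi_i)\le\sum_jF(Z_j\,|\,Z_{<j},\,Y_j-t_iX_j).$$
Applying the induction hypothesis to the conditional laws of $Z_j$ given $Z_{<j}$, we obtain
$$2\sum_{i<k}\delta(Z|\Pi_i)\le\Psi(Z)-\Delta\Psi,\qquad\sum_{i<k}H(Z|\Pi_i)\le\Theta(Z)-\Delta\Theta+2(k-1)\epsilon H(Z).$$
It remains to prove that
$$2\delta(Z|\Pi_k)\le\Delta\Psi,\qquad H(Z|\Pi_k)\le\Delta\Theta+2\epsilon H(Z). \tag{10}$$

**The slope $k$.** Put $A_j=X_j$, $B_j=Y_{j+1}$, $C_j=(Z_{<j},Y_j)$ and $\nu_j=\nu(A_j,B_j|C_j)$. The coefficients of $\Pi_k$ are $Y_0$ and the differences $B_j-A_j$. Given $\Pi_k$, therefore, $X$ determines $Z$, and $X_{<j}$ determines $C_j$. By (3), for $F=\delta$ and $F=H$,
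$$F(Z|\Pi_k)\le\sum_jF(X_j|X_{<j},\Pi_k)\le\sum_jF(A_j\,|\,C_j,\,B_j-A_j). \tag{11}$$

We have three lower bounds on the increments:
$$\Delta_j\mathcal I\ge I(A_j;B_j|C_j),\qquad\Delta_j\Psi\ge2\nu_j,\qquad\tfrac12\Delta_jJ\ge\mathbb E\min\{\imath(A_j|C_j),\imath(B_j|C_j,A_j)\}. \tag{12}$$
To verify them, condition on $Z_{<j}$. The chain rule gives
$$I(X;Y)=I(X_j;Y)+I(X;Y|X_j)\ge I(X_j;Y_j)+I(X_j;Y_{j+1}|Y_j)+I(X;Y|Z_j),$$
which is the first bound. The second follows from the first and Lemma 3, with $V=Z$ and $C=Y_j$. The third follows from (4), because $\imath(Z_j)\ge\imath(X_j|Y_j)$ and $\imath(Z|Z_j)\ge\imath(Y_{j+1}|Z_j)$.

Given $B_j-A_j$, each of $A_j,B_j$ determines the other. So for $F=\delta$, the $j$th term on the right of (11) is at most $\nu_j$, and (12) yields the first part of (10).

For $F=H$, apply Lemma 4 conditionally on $C_j$ and use (12). The right side of (11) is then at most
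$$\tfrac12\Delta J+\Delta\mathcal I+\kappa\Delta\Psi+\epsilon\sum_j\big(H(X_j|X_{<j})+H(Y_{j+1}|Y_{\le j})\big)\le\Delta\Theta+2\epsilon H(Z).\qquad∎$$

**Corollary 6.** *Let $Z$ be a random cell of an $N$-generic MacNeish square, taking at most $N$ values. Then*
$$\sum_{i=1}^k\delta(Z|\pi_i(Z))\le H(Z), \tag{13}$$
$$\sum_{i=1}^kH(Z|\pi_i(Z))\le\tfrac12J(Z)+(10+2\log k)H(Z). \tag{14}$$

*Proof.* For a single field, apply Lemma 2 and Theorem 5 with $\epsilon=1/k$, using $\mathcal I\le H$ and $\Psi\le2H$. In general, let $Z^1,\dots,Z^l$ be the components of $Z$ in the factors. By (3), $F(Z|\pi_i(Z))\le\sum_jF(Z^j|Z^{<j},\pi_i(Z^j))$ for $F=\delta,H$. Apply the single field case to each conditional law and add. The entropies sum to $H(Z)$, and $\sum_jJ(Z^j|Z^{<j})\le J(Z)$ by (4). ∎

## V. Recovery order of Euler Square matrices

### A. Recovery guarantee via generic slopes

The two inequalities have separate roles. By (13), the entries of a vector on a small set cannot cancel one another along all the lines. By (14), few outside cells can contribute to the cancellation along many lines at once.

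**Theorem 7.** *Let $k\ge4$ and $N=k^22^k$, and let $\Phi$ come from an $N$-generic MacNeish square. Let $S$ be a nonempty set of cells with $D=\frac k2-\log|S|>0$. Then every real vector $v$ satisfies*
$$\|v_S\|_1\le\frac{23\,k\log^2k}{D^2}\,\|v\|_1+\frac1D\,\|\Phi v\|_1 .$$

*Proof.* Assume $\|v\|_1=1$, and write $w(T)=\|v_T\|_1$. Among the sets containing $S$, choose $T$ to maximize $\frac D2w(T)-\log|T|$. Comparison with $S$ gives $\log|T|\le\log|S|+\frac D2$, that is,
$$k-2\log|T|\ge D. \tag{15}$$
We may assume $w(T)>0$. Let $d(z)$ be the number of lines through $z$ that meet $T$.

**Step 1: the mass inside $T$.** Let $Z$ have law $|v|/w(T)$ on $T$. Then $2w(T)\sum_i\delta(Z|\pi_i(Z))$ is the sum, over the lines $\ell$ meeting $T$, of
$$\min\Big\{w(\ell\cap T),\ 2w(\ell\cap T)-2\max_{z\in\ell\cap T}|v(z)|\Big\}.$$
For $z\in\ell$, the triangle inequality gives $2|v(z)|\le w(\ell)+|(\Phi v)_\ell|$. Each minimum is therefore at least $w(\ell\cap T)-w(\ell\setminus T)-|(\Phi v)_\ell|$. Summing and using (13),
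$$2w(T)\log|T|\ge k\,w(T)-\sum_{z\notin T}d(z)|v(z)|-\|\Phi v\|_1 .$$
With (15), this gives
$$D\,w(S)\le\sum_{z\notin T}d(z)|v(z)|+\|\Phi v\|_1. \tag{16}$$

**Step 2: the mass outside $T$.** For $1\le r\le k$, let $T_r=\{z:d(z)\ge r\}$, which contains $T$. Fix $r\ge2$. Every cell of $T_r$ is the intersection of two lines meeting $T$, so $|T_r|\le k^2|T|^2\le N\le 2^{2k}$.

Now let $Z$ be uniform on $T_r$. Then $H(Z)\le2k$ and $J(Z)=H(Z)\log H(Z)$, so (14) gives
$$\sum_iH(Z|\pi_i(Z))\le21k+5k\log k .$$
Let $\alpha_i$ be the probability of the event $\pi_i(Z)\in\pi_i(T)$, so that $\sum_i\alpha_i\ge r$. Given this event, $Z$ is uniform on $\alpha_i|T_r|$ cells and $\pi_i(Z)$ takes at most $|T|$ values. Hence
$$H(Z|\pi_i(Z))\ge\alpha_i\log\frac{\alpha_i|T_r|}{|T|}\ge\alpha_i\log\frac{|T_r|}{|T|}-1 .$$
It follows that $r\log(|T_r|/|T|)\le22k+5k\log k\le16k\log k$.

By the choice of $T$, we have $\frac D2w(T_r\setminus T)\le\log(|T_r|/|T|)$. Using $w(T_1\setminus T)\le1$ and $D\le k/2$, we conclude that
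$$\sum_{z\notin T}d(z)|v(z)|=\sum_{r=1}^kw(T_r\setminus T)\le1+\frac{32\,k\log k\,\ln k}{D}\le\frac{23\,k\log^2k}{D}.$$
Substituting in (16) completes the proof. ∎

**Remark 2:** For any Euler Square, $\Phi\Phi^T$ has diagonal blocks $nI$ and all-ones blocks elsewhere. So for a unit vector $e_z$,
$$v=e_z-\tfrac1n\Phi^T\Phi e_z+\tfrac{k-1}{n^2}\mathbf 1$$
is a null vector with $v(z)\ge1-k/n$ and $\|v\|_1\le2k$. For large $n$, one cell can thus carry about $1/(2k)$ of the mass of a null vector. By Theorem 7, for generic slopes, even $2^{0.49k}$ cells together carry only $O(\log^2k/k)$ of it.

### B. A limit for all additive Euler Squares

The next construction serves two slopes with each doubling of the support. The same pairing device, with a long progression in a common difference, was used for unit distances by J. Greilhuber, C. Schildkraut and J. Tidor [13]. Here the signs must also be kept from cancelling, whatever the slopes are.

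**Theorem 8.** *Let $\Phi$ come from an additive Euler Square with $k\ge4$. Put $L=\lceil k/2\rceil$ and $K=\lceil2\sqrt k\ln k\rceil$. For every integer $Q\ge4k$, there are a nonzero $2^LQ^K$-sparse vector $u$ and a vector $u'$ such that*
$$\Phi u'=\Phi u,\qquad\|u'\|_1\le\frac{2k}{Q}\|u\|_1 .$$

*Proof.* Let $p$ be a prime dividing $n$, and let $\Gamma_p=\{x\in\Gamma:px=0\}$. Every automorphism of $\Gamma$ permutes $\Gamma_p$. Fix a nontrivial character $\psi$ of $\Gamma_p$. Its values are equidistributed on the $p$th roots of unity. We define *good* elements of $\Gamma_p$ as follows.

**Case 1:** If $p\le Q$, call $x$ good when $\psi(x)\ne1$.

**Case 2:** If $p>Q$, call $x$ good when the argument of $\psi(x)$ is within $2/\sqrt k$ of $\pi$. Then $|1-\psi(x)|\ge2\cos(1/\sqrt k)\ge2(1-\frac1{2k})$.

In both cases the proportion of good elements is at least $\frac1{2\sqrt k}$. In Case 2 this holds because the proportion is at least $\frac2{\pi\sqrt k}-\frac1p$ and $p>8\sqrt k$.

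Cover $\{1,\dots,k\}$ by $L$ pairs $\{i_j,i_j'\}$, and put $d_j=a_{i_j}-a_{i_j'}$. Choose $c_1,\dots,c_K\in\Gamma_p$ independently and uniformly. For fixed $j$, the probability that no $d_j^{-1}c_r$ is good is at most $1/k$. Since $L<k$, we may fix the $c_r$ so that for each $j$ some $x_j=d_j^{-1}c_{r(j)}$ is good. The cell $z_j=(x_j,a_{i_j}x_j)$ then satisfies
$$\pi_{i_j}(z_j)=0,\qquad\pi_{i_j'}(z_j)=c_{r(j)} .$$

Identify vectors with elements of the group algebra $\mathbb R[\Gamma^2]$, writing $[z]$ for the basis element of $z$. With $Q'=\min\{p,Q\}$, define
$$u=\prod_{j=1}^L\big(1-[z_j]\big)\ \prod_{r=1}^K\Big(\frac1{Q'}\sum_{b=0}^{Q'-1}[(0,bc_r)]\Big).$$
This vector is $2^LQ^K$-sparse and is supported in $\Gamma_p^2$. Its entries sum to zero. Applying the character $(x,y)\mapsto\psi(x)$ gives $\|u\|_1\ge\prod_j|1-\psi(x_j)|$. Hence $u\ne0$, and in Case 2 we have $\|u\|_1\ge2^{L-1}$.

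The $i$th block of $\Phi u$ is the image of $u$ under the algebra homomorphism induced by $\pi_i$. It vanishes for $i=i_j$. For $i=i_j'$ and $c=c_{r(j)}$, it contains the factor
$$(1-[c])\,\frac1{Q'}\sum_{b=0}^{Q'-1}[bc]=\frac{1-[Q'c]}{Q'} .$$
In Case 1 this factor is zero. In Case 2, submultiplicativity of the $l_1$ norm bounds the norm of the block by $2^L/Q\le2\|u\|_1/Q$. In both cases $\|\Phi u\|_1\le\frac{2k}Q\|u\|_1$.

Finally, put $u'=\frac1n\Phi^T\Phi u$. Each block of $\Phi u$ sums to zero, so the form of $\Phi\Phi^T$ in Remark 2 gives $\Phi u'=\Phi u$. Each row of $\Phi$ has $n$ ones, so $\|u'\|_1\le\|\Phi u\|_1$. ∎

**Remark 3:** The limit applies to every stable decoder. Suppose that a decoder recovers each vector $f$ from $\Phi f$ with $l_1$ error at most $C\sigma_s(f)$, where $s\ge2^LQ^K$. On the input $\Phi u=\Phi u'$ it must return $u$. Then $\|u-u'\|_1\le C\|u'\|_1$, so $C\ge\frac Q{2k}-1$. A constant $C$ that is at most polynomial in $k$ therefore forces $s\le2^{k/2+O(\sqrt k\log^2k)}$.

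The two bounds combine into the main result.

**Theorem 9.** *Let $k\ge4$.*

*(a) For every $n$ and every additive Euler Square of index $n,k$, and in particular for every MacNeish square,*
$$s(\Phi)<2^{\,k/2+4\sqrt k\log^2k}.$$

*(b) There is a number $q_0(k)$ with the following property. If all the maximal prime powers dividing $n$ exceed $q_0(k)$, then the MacNeish square with the slopes of Lemma 1(b), for $N=k^22^k$, satisfies*
$$s(\Phi)\ge\big\lfloor2^{\,k/2-7\sqrt k\log k}\big\rfloor .$$
*At this sparsity, the error bound (2) holds with $\rho=23/49$ and $\tau=1/(7\sqrt k\log k)$. As $n\to\infty$ through prime powers, the same holds for a proportion $1-O_k(1/n)$ of all selections of $k$ slopes.*

*Proof.* For (a), take $Q=4k$ in Theorem 8. Then $\|u'\|_1<\|u\|_1$, so $P_1$ does not recover $u$. Moreover, $L+K\log(4k)\le k/2+4\sqrt k\log^2k$ for $k\ge4$.

For (b), the slopes in question are $N$-generic by Lemma 1. Every nonempty set of at most the stated size has $D\ge7\sqrt k\log k$. Theorem 7 then gives (1) with the stated constants. ∎

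## VI. Comparison with existing guarantees

Table I lists the sparsity guaranteed with $k$ slopes.

**Table I**

| Source | Slopes | Sparsity | Type of guarantee |
|---|---|---|---|
| [1] | any | below $(k+1)/2$ | $l_1$ recovery |
| [5], [6] | any | $k-1$ | robust $l_1$ recovery |
| [9] with [8] | random in $\mathbb F_n$ | order $\min\{n,k^2/\log^2n\}$ | robust $l_1$ recovery |
| [11] | any lattice directions | order $k^2$ | uniqueness |
| [10] | generic, real plane | $2^{\Omega(k/\log k)}$ | uniqueness |
| Theorem 9 | generic, $n$ large | $2^{(1/2+o(1))k}$, optimal | robust $l_1$ recovery |

Uniqueness concerns only the null vectors of small support. Basis pursuit must also contend with null vectors spread over the whole square, such as the one in Remark 2, and these exist for all slopes. Step 2 of Theorem 7 is what controls them.

The usual route through expansion does not give the sharp exponent. Applied to a uniform distribution, (13) shows that a set $T$ of at most $N$ cells meets at least $(k-2\log|T|)|T|$ lines. The criterion of [8], in the form given in [4, Ch. 13], requires a relative loss below $1/6$, and so it yields only sparsity of order $2^{k/12}$. The exponent $1/2$ comes from applying (13) to the weights $|v(z)|$ themselves.

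The result concerns the regime where $k$ is fixed and $n$ grows, as for the row sizes $p^i$ in [1]. Our bound on $q_0(k)$ is doubly exponential in a power of $k$. With the constants above, the lower bound exceeds $k-1$ only from about $k=5\times10^4$. Theorem 9 therefore identifies the limit of the construction and is not a design rule for matrices of practical size. When the column weight may grow with the dimension, explicit expanders such as those of [14] need far fewer rows.

## VII. Concluding Remarks

Euler Square matrices of one index can have recovery orders as different as $k-1$ and $2^{(1/2+o(1))k}$, although their coherence and singular values agree. In large fields the larger value is typical, it is attained by explicit slopes, and no additive Euler Square exceeds it with any stable decoder. The proofs leave open the true size of the second order term in the exponent, and whether the exponent $1/2$ is already reached in fields of order $2^{O(k)}$.

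## References

[1] R. R. Naidu, P. Jampana and C. S. Sastry, "Deterministic compressed sensing matrices: Construction via Euler Squares and applications," arXiv:1501.06661.

[2] H. F. MacNeish, "Euler squares," *Ann. of Math.*, vol. 23, 1922.

[3] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, 2007.

[4] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[5] M. Lotfi and M. Vidyasagar, "Compressed sensing using binary matrices of nearly optimal dimensions," arXiv:1808.03001.

[6] X.-J. Liu and S.-T. Xia, "Reconstruction guarantee analysis of binary measurement matrices based on girth," in *Proc. IEEE ISIT*, 2013.

[7] P. Sasmal, P. Jampana and C. S. Sastry, "Sparse recovery guarantees for block orthogonal binary matrices constructed via Generalized Euler Squares," arXiv:1907.07396.

[8] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

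[9] B. Lund and A. Potukuchi, "On the list recoverability of randomly punctured codes," arXiv:2005.02478.

[10] J. Matoušek, A. Přívětivý and P. Škovroň, "How many points can be reconstructed from $k$ projections?" *SIAM J. Discrete Math.*, vol. 22, 2008.

[11] A. Alpers, "A quadratic lower bound for lattice sets not determined by their X-rays," arXiv:2612.15212.

[12] I. Csiszár, J. Körner, L. Lovász, K. Marton and G. Simonyi, "Entropy splitting for antiblocking corners and perfect graphs," *Combinatorica*, vol. 10, 1990.

[13] J. Greilhuber, C. Schildkraut and J. Tidor, "More unit distances in arbitrary norms," arXiv:2410.07557.

[14] V. Guruswami, C. Umans and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, 2009.
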